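# Blind Ptychography on a Raster Scan: The Sharp Overlap Threshold and Removal of the Grid Pathology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind ptychography recovers an image and an unknown $M\times M$ probe from diffraction patterns recorded with sliding distance $D$. We determine when the solution is unique in the standard discrete model, where each pattern has only $M\times M$ samples. The threshold is $M^2>2D^2$, that is, an overlap above $1-1/\sqrt2\approx 29.3\%$. Above it, a sufficiently large scan determines every nowhere vanishing probe and almost every image up to the known raster ambiguity. The one exception is $50\%$ overlap, where exactly one further solution class exists. For generic probes we obtain small explicit scan sizes. We also prove that one diffraction pattern of the bare probe generically removes the raster ambiguity throughout this range.

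**Key words.** Blind ptychography; phase retrieval; uniqueness; raster grid pathology; rigidity

## 1. Introduction

Ptychography images an extended sample from the diffraction patterns of overlapping illuminated regions. We use the discrete setting of Chang, Enfedaque and Marchesini [7], with a square lattice and periodic boundary conditions.

Fix integers $M\ge4$, $1\le D<M$ and $N=KD\ge M$. The probe $\omega$ is a complex array on $\Omega=\{0,\dots,M-1\}^2$, and the image $u$ is a complex array on $\mathbb Z_N^2$. Frame $j\in\mathbb Z_K^2$ has exit wave and amplitudes

$$\psi_j(t)=\omega(t)\,u(Dj+t)\quad(t\in\Omega),\qquad \mathbf a_j=|\mathcal F\psi_j|,\tag{1.1}$$

where $\mathcal F$ is the unitary $M\times M$ discrete Fourier transform. Blind ptychographic phase retrieval asks for both $\omega$ and $u$, given all $\mathbf a_j$. There are $\bar m=M^2$ probe pixels, $n=N^2$ image pixels and $m=K^2\bar m$ measurements. The overlap is $1-D/M$.

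### 1.1. State-of-the-art uniqueness results

**1.1.1. Oversampled patterns and random probes.** A raster scan cannot distinguish a periodic factor of the probe from one of the image [17]. Fannjiang [11] classified the resulting ambiguities, assuming that each exit wave is known up to a phase.

Fannjiang and Chen [12] established that assumption with high probability. They use $(2M-1)^2$ samples per pattern and a probe with random phases, and they admit only competing probes whose phases are within $\pi/2$ of the truth. Their images need not be generic. Perturbing the scan removes the periodic ambiguity when the overlap exceeds about $50\%$ [11, 12], and can fail to do so below that [12, §8].

**1.1.2. Generic signals.** With known generic measurement vectors, $2n$ intensities determine almost every signal [1]. For the blind problem in one dimension, Bendory, Edidin and Eldar [4] proved generic uniqueness from about $10(n+\bar m)$ measurements. Bendory, Cheng and Edidin [3] obtained $4n+2\bar m$ for periodic signals. Both proofs start from the full autocorrelations of a few frames, so those frames must be oversampled.

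### 1.2. Motivations and Contributions

None of these results covers (1.1). Here a pattern gives $\bar m$ numbers for the $2\bar m$ real unknowns of its exit wave, so no frame can be solved alone. Overlap requirements have been found empirically, with values such as $60\%$ [6] and $40\%$ [14].

The authors of [7] proposed also recording $|\mathcal F\omega|$ with the sample removed, and observed numerically that the periodic artifacts disappear. Their theorems give convergence to stationary points. They do not say whether even a global minimizer is the true pair.

Our contributions are the following.

- We prove that $m>2n$ is the exact threshold for large scans, for every nowhere vanishing probe and almost every image (Theorem 1). Competing solutions are unrestricted. Thus an unknown probe needs no more overlap than a known one.
- We identify a twin solution at $50\%$ overlap and prove that it is the only further ambiguity.
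- For generic probes, we bound the required number of frames in terms of the overlap alone once $M$ is large (Theorem 2). This covers the $D=16$ square-lattice geometry of [7].
- We prove that the extra pattern proposed in [7] reduces the raster ambiguity to constant phases, down to the threshold (Theorem 3).

Section 2 describes the models and their ambiguities. Section 3 gives the rigidity lemmas, section 4 the uniqueness theorems, and section 5 concludes. The longer proofs are in the appendices.

## 2. Models and Ambiguities

For noiseless data, the global minimizers of the two models of [7] are the pairs $(\omega',u')$, within prescribed amplitude bounds, whose exit waves $\psi_j'$ satisfy

$$\text{Model I:}\quad |\mathcal F\psi'_j|=\mathbf a_j\ \ \forall j;\qquad\qquad \text{Model II:}\quad \text{in addition, }\ |\mathcal F\omega'|=|\mathcal F\omega|.$$

We drop the bounds and call such pairs *solutions*.

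Products and quotients of arrays are entrywise, and $\mathbb T$ is the unit circle. Shifts and reflections of arrays on $\Omega$ are taken modulo $M$. Put

$$C=\{0,\dots,D-1\}^2,\qquad d=(D-1,D-1),\qquad q=\lceil M/D\rceil,\qquad \psi^\dagger(t)=\overline{\psi(d-t)}.$$

*Cell* $j$ is the set $Dj+C$. Frame $j$ meets the cells $j+\nu$ with $\nu\in\{0,\dots,q-1\}^2$. We order $\mathbb Z^2$ lexicographically, comparing second coordinates first.

**Definition 1.** A *raster factor* is a nowhere zero array $p$ on $\mathbb Z_N^2$ such that

$$p(x+De_a)=\xi_a\,p(x),\qquad a=1,2,\tag{2.1}$$

for constants $\xi_a$, which then satisfy $\xi_a^K=1$. The pairs $(p\omega,\lambda u/p)$ with $\lambda\in\mathbb T$ are *equivalent* to $(\omega,u)$.

If $M=2D$, let $\iota$ reverse each cell in place, so that $\iota(Dj+t)=Dj+d-t$ for $t\in C$. The *twin* of $(\omega,u)$ is $(\bar\omega(\iota\,\cdot),\bar u(\iota\,\cdot))$.

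**Proposition 1.**

1. Equivalent pairs solve Model I. If $M=2D$, taking the twin preserves the solutions of both models.
2. If $M^2<2D^2$, then for every nowhere zero $\omega$ and almost every $u$, both models have a continuum of inequivalent solutions with $\omega'=\omega$.

*Proof.* An equivalent pair has exit waves $\lambda\xi_1^{-j_1}\xi_2^{-j_2}\psi_j$. If $M=2D$, then $\iota(t)\equiv d-t \pmod M$ on $\Omega$. The twin therefore has exit waves $\psi_j^\dagger$ and probe $\omega^\dagger$, whose Fourier moduli are unchanged.

If $M^2<2D^2$, almost every fiber of $u\mapsto(\mathbf a_j^2)_j$ has dimension at least $2n-m\ge K^2\ge4$. The equivalent pairs with probe $\omega$ form only a circle. ∎

Equality $M^2=2D^2$ is impossible. **From now on we assume $M^2>2D^2$.**

## 3. Rigidity of the Exit Waves

### 3.1. Generic points

All fields below are countable subfields of $\mathbb R$ containing the real algebraic numbers. A complex array stands for the list of its real and imaginary parts. It is *generic over $F$* if that list is algebraically independent over $F$, which holds for almost every array. If no field is named, $F$ is the field of real algebraic numbers.

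We use three standard facts (see [5] for the third).

- **(G1)** Let $x$ be generic over $F$, and let $\Phi,g$ be polynomial maps over $F$. Then $d\Phi$ has its maximal rank at $x$, equal to the transcendence degree of $F(\Phi(x))$ over $F$. If $dg(x)$ vanishes on $\ker d\Phi(x)$, then $g(x')$ is algebraic over $F(\Phi(x))$ whenever $\Phi(x')=\Phi(x)$. Indeed, a relation $\sum c_i(\Phi)g^i=0$ valid at $x$ holds identically.
- **(G2)** A solution of a polynomial system over $F$ at which the Jacobian is injective is algebraic over $F$.
- **(G3)** A semialgebraic set defined over $F$ contains a neighborhood of each of its points that is generic over $F$. Its points algebraic over $F$ are dense in it. A semialgebraic family of nonempty sets over an open set has a selection that is analytic on a dense open subset.

### 3.2. A single frame

For $A\subseteq\Omega$ let $P_A=\mathcal F\mathbb C^A$. Put $J_zy=\Re(\bar zy)$, which is half the derivative of $|z|^2$.

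**Lemma 3.1.** Let $1\le|A|<\bar m/2$. For $z$ in a dense open set containing all generic points:

1. $J_z$ is injective on $P_A$.
2. Each frequency lies in a set $E$, independent of $z$, that indexes a minimally dependent set of rows of $J_z|_{P_A}$. It satisfies $|E|=2\dim_{\mathbb C}(P_A|_E)+1$.

The next lemma replaces oversampling. If a competitor's values outside a small set are fixed independently of the true values on $C$, it must reproduce the whole exit wave. The strategy is modeled on vertex-removal arguments for global rigidity of frameworks [13, 16], and the proof uses stresses as in [8].

**Lemma 3.2.** Let $C'\subseteq\Omega$ with $|C'|\le D^2$, and let $|\mathcal F\psi'|=|\mathcal F\psi|$. Suppose that $\psi|_{\Omega\setminus C}$ is generic, and that $\psi|_C$ is generic over the field generated by $\psi|_{\Omega\setminus C}$ and $\psi'|_{\Omega\setminus C'}$. Then for some $\lambda\in\mathbb T$ and $c\in\mathbb Z_M^2$, either

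$$C'=C+c,\quad \psi'=\lambda\psi(\cdot-c),\qquad\text{or}\qquad C'=c-C,\quad \psi'=\lambda\overline{\psi(c-\cdot)}.$$

Both lemmas are proved in Appendix A.

For the rest of this subsection, $\omega$ is nowhere zero, $u$ is generic over the field generated by $\omega$, and $(\omega',u')$ solves Model I. Call frame $j$ *resolved* if $\psi_j'\in\mathbb T\psi_j\cup\mathbb T\psi_j^\dagger$.

**Corollary 3.3.** Frame $j$ is resolved if all products $\psi_j'(t)\overline{\psi_j'(t')}$ with $t,t'\notin C$ are algebraic over the field generated by $\omega$ and the pixels of $u$ outside cell $j$.

*Proof.* After multiplying $\psi_j'$ by a phase, its entries outside $C$ are algebraic over that field. Apply Lemma 3.2 with $C'=C$. ∎

**Lemma 3.4.** Let $K\ge3$. If a $3\times3$ block of frames is resolved, then $p=\omega'/\omega$ satisfies (2.1) on $\Omega$ for some $\xi\in\mathbb T^2$. If all frames are resolved, then $(\omega',u')$ is equivalent to $(\omega,u)$. In both statements, when $M=2D$, one may first have to replace $(\omega',u')$ by its twin.

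The proof is in Appendix B.

### 3.3. A counting criterion for local rigidity

Let $\mathcal I$ be a set of frames. The logarithmic perturbations of their exit waves form the space

$$\mathfrak h_{\mathcal I}=\{h:\ h_j(t)=\alpha(t)+\beta(Dj+t)\}\subseteq\mathbb C^{\mathcal I\times\Omega},$$

and $\mathcal T=\exp\mathfrak h_{\mathcal I}$ is the set of nowhere zero families of exit waves. Let $\mathfrak c$ denote the arrays that are constant on each frame.

For a subspace $\mathfrak h\subseteq\mathfrak h_{\mathcal I}$ spanned by rational vectors, put

$$U_\psi=\big\{\big(\mathcal F(h_j\psi_j)/\mathcal F\psi_j\big)_{j\in\mathcal I}:\ h\in\mathfrak h\big\}.$$

Let $\mathcal T^0$ consist of those $\psi\in\mathcal T$ for which no $\mathcal F\psi_j$ has a zero and $\dim(U_\psi\cap\overline{U_\psi})$ is minimal. It is open, has full measure, and contains the exit waves of generic pairs.

A *stress* at $\psi$ is a real array $\tau$ with $\tau\cdot U_\psi=0$, where the dot is bilinear. The pairs $(\psi,\tau)$ form a vector bundle $\mathcal B$ over $\mathcal T^0$.

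**Lemma 3.5.** Suppose that for every nonempty $\mathcal K\subseteq\mathcal I$,

$$g(\mathcal K):=\dim\{h\in\mathfrak h+\mathfrak c:\ h_j=0\ \ \forall j\notin\mathcal K\}<\tfrac12\bar m|\mathcal K|.\tag{3.1}$$

1. For $\psi\in\mathcal T^0$ we have $U_\psi\cap\overline{U_\psi}\subseteq\mathfrak c$. In particular, if a perturbation $h\psi$ with $h\in\mathfrak h$ preserves the intensities to first order, then each $h_j$ is an imaginary constant.
2. At almost every point of $\mathcal B$, the image of the differential of $(\psi,\tau)\mapsto\tau$ contains every real array with zero sum on each frame.

The proof is in Appendix C. It uses only that the scan positions are distinct, so the lemma also holds for irregular scans.

## 4. Uniqueness Analysis

By Corollary 3.3 and Lemma 3.4, it suffices to determine the part of each exit wave outside $C$, up to a phase and finitely many choices, from frames that avoid its cell. We do this in two ways.

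### 4.1. Uniqueness for Model I

**Theorem 1 (every probe).** Let $M^2>2D^2$ and $K\ge7q^2M^2$. For every nowhere zero probe $\omega$ and almost every image $u$, the solutions of Model I are exactly the pairs equivalent to $(\omega,u)$, together with their twins if $M=2D$.

The proof is in Appendix D. By Proposition 1, the condition $M^2>2D^2$ cannot be weakened. For generic probes, much smaller scans suffice.

**Theorem 2 (few frames).** Suppose that $K\ge K_0+q$, where $K_0$ is a positive integer with

$$K_0^2(M^2-2)\ \ge\ 2\big((K_0-1)D+M\big)^2+2M^2.\tag{4.1}$$

Then the conclusion of Theorem 1 holds for generic $(\omega,u)$.

The proof is in Appendix E.

**Remark 4.1.** If $M^2-2D^2\ge3$, then $K_0=\lceil M^2/(M^2-2D^2-2)\rceil+4$ satisfies (4.1), because $4D(M-D)\le M^2$. This value stays bounded as $M\to\infty$ at any fixed overlap above the threshold. For $M=64$, direct use of (4.1) gives:

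| $D$ | 16 | 24 | 40 | 45 | 46 |
|---|---|---|---|---|---|
| Overlap | 75% | 62.5% | 37.5% | 29.7% | 28.1% |
| Sufficient $K$ | 7 | 6 | 9 | 83 | none (Proposition 1) |

The $D=16$ experiments of [7] have $M=64$ and $K=16$.

### 4.2. Uniqueness for Model II

**Lemma 4.1.** Let $\omega$ be generic. If a raster factor $p$ satisfies $|\mathcal F(p\omega)|=|\mathcal F\omega|$, then $p$ is constant.

The proof is in Appendix F.

**Theorem 3.** Let $M,D,K$ be as in Theorem 1 or Theorem 2, and let $(\omega,u)$ be generic. The solutions of Model II are exactly the pairs $(\lambda_1\omega,\lambda_2u)$ with $\lambda_1,\lambda_2\in\mathbb T$, together with their twins if $M=2D$.

In the setting of Theorem 2 with $M\ne2D$, let $\Phi$ list all intensities of Model II. For every bounded set of pairs $(\omega',u')$ there is a constant $\Lambda$, depending also on $(\omega,u)$, such that on this set

$$\min_{\lambda_1,\lambda_2\in\mathbb T}\big\|(\omega',u')-(\lambda_1\omega,\lambda_2u)\big\|\le\Lambda\,\|\Phi(\omega',u')-\Phi(\omega,u)\|.\tag{4.2}$$

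The proof is in Appendix G.

## 5. Conclusions

For large raster scans without oversampling, the parameter count $m>2n$ decides whether blind ptychography is identifiable. One pattern of the bare probe then generically removes the periodic artifacts, even below $50\%$ overlap. Exactly $50\%$ overlap is exceptional, since its twin survives in both models.

The theorems concern periodic square lattices, nowhere vanishing probes and generic images. We do not estimate $\Lambda$, and we do not prove that any algorithm reaches a global minimizer.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $r(E)=\dim_{\mathbb C}(P_A|_E)$. The orthogonal projection onto $P_A$ has constant diagonal $|A|/\bar m$. Taking its trace on $\mathbb C^{E^c}$, as in [9], gives

$$|A|-r(E)=\dim(P_A\cap\mathbb C^{E^c})\le|A||E^c|/\bar m\le|E^c|/2.$$

Rado's theorem [15] implies that generic vectors chosen from subspaces $W_k$, $k\in E$, have rank $\min_{E'\subseteq E}\big(|E\setminus E'|+\dim\sum_{k\in E'}W_k\big)$. Row $k$ of $J_z$ is a generic combination of the functionals $\Re y(k)$ and $\Im y(k)$. So the rows in $E$ have rank

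$$\min_{E'\subseteq E}\big(|E\setminus E'|+2r(E')\big).$$

For the full frequency set this equals $2|A|$, which proves part 1.

Since $\bar m>2|A|$, a minimally dependent set $E$ exists. A minimizer $E'$ for it has $2r(E')=|E'|-1$. It is therefore dependent, and so equals $E$. Frequency shifts preserve $P_A$, so the translates of $E$ prove part 2. ∎

*Proof of Lemma 3.2.* Write $P=P_C$, $P'=P_{C'}$ and $z=\mathcal F\psi=x+y$ with $x\in P^\perp$, $y\in P$. Split $z'=\mathcal F\psi'=x'+y'$ in the same way with respect to $P'$. Call $z'$ a *nontrivial partner* of $z$ if $|z'|=|z|$ and the conclusion fails. Suppose that it is one.

**Step 1: an analytic family.** By (G3), there is a ball with algebraic center and radius such that, for every $\tilde y$ in it, $x+\tilde y$ has a nontrivial partner in $x'+P'$. The existence of such an $x'$ for this ball is a semialgebraic condition on $x$. As $x$ is generic, it holds on an open set.

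Selecting twice gives open balls $O_1\subset P^\perp$, $O_2\subset P$ and analytic maps $x'(x)$, $y'(x,y)$ such that $z'$ is a nontrivial partner of $z$ on $O_1\times O_2$. Shrink the balls so that $z$ has no zero entry and Lemma 3.1 applies.

Differentiating $|z'|^2=|z|^2$ in $y$ gives $J_zP\subseteq J_{z'}P'$. By dimension these spaces are equal. Let $\sigma$ be a real vector orthogonal to them, and put $w=\sigma z\in P^\perp$ and $w'=\sigma z'\in P'^\perp$. Differentiating in $x$ and pairing with $\sigma$ gives

$$w=Tw',\tag{A.1}$$

where $T$ is the real adjoint of $dx'(x)$. Fix $x$. Then $T$ does not depend on $y$ or $\sigma$.

**Step 2: the vectors $w$ fill a hyperplane.** Take $E$ from Lemma 3.1, with $|E|=2r+1$. The admissible $\sigma$ supported on $E$ form a line, and its nonzero elements have no zero entry on $E$. Since $\langle w,x\rangle=\langle w,z\rangle=\sum\sigma|z|^2$ is real, $w$ lies in

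$$H=\{v\in P^\perp\cap\mathbb C^E:\ \Im\langle v,x\rangle=0\}.$$

Likewise $w'$ lies in the corresponding space $H'$ defined by $P'$ and $x'$.

The map $J_z$ is injective on $P|_E$ and kills $iz$. Hence $x|_E\notin P|_E$, and $\dim_{\mathbb R}H=2r+1$.

Since $(J_{z'}P')|_E$ has dimension $2r$, we have $\dim_{\mathbb C}P'|_E\ge r$. In the case of equality, the same argument gives $\dim_{\mathbb R}H'=2r+1$. Otherwise $\dim_{\mathbb R}H'\le2r$.

The map $(y,\sigma)\mapsto w$ has rank $2r+1$. Indeed, if $\dot\sigma z+\sigma\dot y=0$, then $\dot y/z$ is real on $E$. Thus $J_z(i\dot y)=0$ on $E$, so $\dot y|_E=0$ and $\dot\sigma=0$. The vectors $w$ therefore fill an open subset of $H$.

**Step 3: conclusion.** By (A.1) and the dimension bounds, $T$ maps $H'$ bijectively onto $H$. So $w'$ is a fixed real-linear function of $w$. The identity $|w'(k)|^2=|w(k)|^2$ holds on an open subset of $H$, hence on all of $H$.

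Two real-linear maps into $\mathbb C$ with equal moduli differ by an isometry of the plane. Dividing by $\sigma(k)$, we find $\lambda_k\in\mathbb T$ such that either $z'(k)=\lambda_kz(k)$ for all $y\in O_2$, or $z'(k)=\lambda_k\overline{z(k)}$ for all $y\in O_2$.

The sets $E$ cover all frequencies. Hence $z'=b_1z+b_2\bar z$ on $O_2$, where $b_1,b_2$ are fixed arrays with disjoint supports and $|b_1|+|b_2|=1$. Varying $y$ in the directions $\dot y$ and $i\dot y$ gives $b_1P\subseteq P'$ and $b_2\bar P\subseteq P'$.

Multiplication by $b_1$ or $b_2$ is a cyclic convolution on $\Omega$. Each point $c$ in the support of its kernel satisfies $c+C=C'$ or $c-C=C'$, respectively. As $C$ has no nonzero period in $\mathbb Z_M^2$, each kernel is supported on at most one point. So $|b_1|$ and $|b_2|$ are constant, and one of them is zero. This makes $z'$ trivial, a contradiction. ∎

## Appendix B. Proof of Lemma 3.4

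Call a resolved frame *direct* if $\psi'_j\in\mathbb T\psi_j$, and *flipped* otherwise. Fix $t\in\Omega$ with $t_1<M-D$. For adjacent resolved frames,

$$\frac{|\psi_j'(t+De_1)|^2}{|\psi'_{j+e_1}(t)|^2}=\frac{|\omega'(t+De_1)|^2}{|\omega'(t)|^2}$$

is independent of $j$. The left side is $|u(x_j)|^2/|u(y_j)|^2$ for certain pixels $x_j,y_j$, times a nonzero element of the field generated by $\omega$.

If $x_j\ne y_j$ for one pair of frames, genericity forces $x_j$ to be the same pixel for all pairs. This is impossible, since $x_j-Dj$ takes at most two values and there are at least six pairs. Hence $x_j=y_j$ always.

If the two frames have different types, the second coordinates give $2t_2\equiv D-1\pmod M$ for every $t_2$, which is false. If both are flipped, $t=0$ gives $M\equiv2D\pmod N$, so $M=2D$. The same holds vertically. After passing to the twin if necessary, all the frames in question are therefore direct, say $\psi_j'=\lambda_j\psi_j$.

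The rest follows [11]. With $p=\omega'/\omega$ we have $p(t+De_a)/p(t)=\lambda_j/\lambda_{j+e_a}$. This number $\xi_a\in\mathbb T$ is independent of both $t$ and $j$. If all frames are resolved, then $\xi_a^K=1$, so $p$ extends to a raster factor and $u'=\lambda_0u/p$. ∎

## Appendix C. Proof of Lemma 3.5

Step 1 adapts the rational-subspace argument of Draisma, Rau and Yuen [10]. Step 2 is a scaling argument in the manner of Barthe [2].

**Step 1: a fixed subspace accounts for any loss of rank.** Let $\mu=\bar m|\mathcal I|$, and let $f=\dim(U_\psi\cap\overline{U_\psi})$ on $\mathcal T^0$. Let $R$ be the real span of the rational vectors that lie in $\Re U_\psi$ for every $\psi\in\mathcal T^0$. All stresses lie in $R^\perp$.

By analyticity, any other rational vector lies in $\Re U_\psi$ only for a null set of $\psi$. So for almost every $(\psi,\tau)\in\mathcal B$:

- every rational vector orthogonal to $\tau$ belongs to $R$;
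- over the torus coset $X=e^{\mathfrak h}\psi$, the projection $\mathcal B|_X\to R^\perp$ has locally constant rank $\varrho$.

Fix such a point. Since $\dim_{\mathbb R}\Re U_\psi=2\dim\mathfrak h-f$, the manifold $\mathcal B|_X$ has dimension $\mu+f$. Its fiber over $\tau$ is locally the complex algebraic set $\{\tilde\psi\in X:\tau\cdot U_{\tilde\psi}=0\}$. Take an irreducible component $\Gamma$ through $\psi$ of real dimension $\mu+f-\varrho$.

Let $z_i$ be the Fourier coordinates. The real vectors $c$ with $\sum c_i\,d\log z_i=0$ on $\Gamma$ form a rational subspace. Indeed, taking residues on a smooth projective model gives the integer equations $\sum c_i\operatorname{div}z_i=0$. Conversely, an integer solution of these equations gives a monomial without zeros or poles, which is constant.

This subspace contains $\tau$, so its orthogonal complement lies in $R$. The logarithmic tangent space of $\Gamma$ at a smooth point $\tilde\psi$ therefore lies in $U_{\tilde\psi}\cap R_{\mathbb C}$. Put $V=U_\psi\cap R_{\mathbb C}$. By semicontinuity,

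$$f+\dim R\le\mu+f-\varrho\le2\dim V=\dim(V\cap\bar V)+\dim(V+\bar V)\le f+\dim R.$$

Equality holds throughout. Hence

$$U_\psi\cap\overline{U_\psi}\subseteq R_{\mathbb C}=V+\bar V,\qquad \varrho=\dim R^\perp.$$

It remains to show $R\subseteq\mathfrak c$. This gives part 2. It also gives $f=\dim(\mathfrak h\cap\mathfrak c)$, and so part 1 on all of $\mathcal T^0$.

Let $\pi$ subtract the mean of each frame, and put $R^+=\pi R_{\mathbb C}$. Since $R^+=\pi V+\overline{\pi V}$,

$$\dim(\pi U_\psi\cap R^+)\ge\tfrac12\dim R^+.\tag{C.1}$$

Write $\hat{\mathfrak h}=\mathfrak h+\mathfrak c$. The spaces $\pi U_\psi$ have constant dimension $\dim\hat{\mathfrak h}-|\mathcal I|$, so (C.1) also holds for all their limits.

**Step 2: balancing the frames.** Let the columns of a matrix $A$ be a basis of $\hat{\mathfrak h}$, and let $A_j$ be its rows in frame $j$. For $w\in[0,\infty)^{\mathcal I}$, give frame $j$ the weight $e^{-w_j}$ in the inner product. Let $\Pi$ be the orthogonal projection onto $\hat{\mathfrak h}$, and $\ell_j$ the sum of its diagonal entries in frame $j$. The function

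$$G(w)=\log\det\sum_je^{-w_j}A_j^*A_j$$

satisfies $\partial G/\partial w_j=-\ell_j$.

By (3.1), choose $\gamma'<\gamma<\bar m/2$ with $g(\mathcal K)\le\gamma'|\mathcal K|$ for all $\mathcal K$. Select a row basis of $A$ greedily, in order of increasing $w_j$. Exactly $g(\{j:w_j>s\})$ selected rows lie in frames with $w_j>s$. The Cauchy–Binet formula gives

$$G(w)\ge-\int_0^\infty g(\{j:w_j>s\})\,ds-O(1)\ge-\gamma'\sum_jw_j-O(1).$$

So $G+\gamma\sum_j w_j$ attains a minimum. There its partial derivatives are nonnegative, that is, $\ell_j\le\gamma$. Fix these weights.

**Step 3: a pinhole probe.** Let $\phi$ be the exit waves of a probe and an image with unimodular entries. Fix $c\in\Omega$, and multiply the probe by $\varepsilon$ away from $c$. For $h$ in $\hat{\mathfrak h}_c=\{h\in\hat{\mathfrak h}:h_j(c)=0\ \forall j\}$,

$$\frac{\mathcal F(h_j\psi_j)}{\mathcal F\psi_j}=\varepsilon\sum_{t\ne0}h_j(c+t)\frac{\phi_j(c+t)}{\phi_j(c)}\chi_t+O(\varepsilon^2),\qquad\chi_t(k)=e^{-2\pi ik\cdot t/M}.$$

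Use the coefficients of the $\chi_t$ as coordinates, with the weights of Step 2, and reindex $\hat{\mathfrak h}_c$ by the shift $c$. As $\varepsilon\to0$, the space $\pi U_\psi$ tends to $\Delta\hat{\mathfrak h}_c$. Here $\Delta$ is the diagonal unitary matrix with entries $\phi_j(c+t)/\phi_j(c)$.

These entries are distinct monomials in the probe and image phases: the probe factor identifies $t$, and the image factor identifies $j$. Averaging over all phases therefore removes the off-diagonal entries of the projection onto $\Delta\hat{\mathfrak h}_c$.

The diagonal entry at $(j,t)$ is at most that of $\Pi$ at $(j,c+t)$, because $\hat{\mathfrak h}_c\subseteq\hat{\mathfrak h}$. After averaging over $c$ too, it is at most $\ell_j/\bar m\le\gamma/\bar m$.

The dimension of an intersection is at most the trace of the product of the two projections. So (C.1) gives $\tfrac12\dim R^+\le(\gamma/\bar m)\dim R^+$. Thus $R^+=0$, and $R\subseteq\mathfrak c$. ∎

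## Appendix D. Proof of Theorem 1

Let $F$ be generated by $\omega$, let $u$ be generic over $F$, and let $(\omega',u')$ be any solution. Put

$$s=2q+1,\qquad \ell=sM^2+1,\qquad L=s\ell.$$

Then $K\ge L+q$. The frames in $B=\{0,\dots,L-1\}^2$ cover a square $Q$ without wrapping around. Let $Q_0$ be the part of $Q$ outside their cells. Its size is

$$b=2LD(M-D)+(M-D)^2\le(L/2+1)M^2,$$

so $2b+2\bar m\le(L+4)M^2<\ell^2$. We process the frames of $B$ in decreasing lexicographic order.

**Step 1: most frames are good.** Let $\Omega'$ be the support of $\omega'$. From each residue class modulo $D$ that meets $\Omega'$, take its least element in $\Omega'$, and call the resulting set $C'$. Let $Q_0'$ consist of the pixels of $Q$ in these classes that lie in no $Dj+C'$, $j\in B$. Then $|Q_0'|\le b$.

Start with the field $F(\omega',u|_{Q_0},u'|_{Q'_0})$, of transcendence degree at most $2\bar m+4b$ over $F$. At frame $j$, adjoin $u$ on $Dj+C$ and $u'$ on $Dj+C'$. The field $F_j$ just before this step contains $\psi_j|_{\Omega\setminus C}$ and $\psi'_j|_{\Omega\setminus C'}$.

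The new values of $u'$ determine $\mathbf a_j$. By Lemma 3.1 and (G2), the new values of $u$ are algebraic over them and $F_j$. So the step adds at most $2D^2$ to the transcendence degree. Call $j$ *good* if it adds exactly $2D^2$. In that case $|C'|=D^2$ and $u'|_{Dj+C'}$ is generic over $F_j$.

The final field contains $u|_Q$, so it has transcendence degree at least $2L^2D^2+2b$. Hence at most $2b+2\bar m<\ell^2$ frames are not good. One of the $\ell^2$ disjoint $s\times s$ blocks in $B$ is therefore entirely good.

**Step 2: the probe.** Let $j$ be one of the central $3\times3$ frames of this block. All frames $j+\nu$ with $\|\nu\|_\infty<q$ are good. So $\psi_j'|_{\Omega'}$ is generic, and $z'=\mathcal F\psi'_j$ is a generic point of $P_{\Omega'}$.

The entries of $|z'|^2=\mathbf a_j^2$ are algebraically independent. By (G1), $J_{z'}$ maps $P_{\Omega'}$ onto $\mathbb R^{\bar m}$. Replacing $y$ by $iy$ shows that $y\mapsto\Im(y/z')$ is also onto. Hence the phases of the elements of $P_{\Omega'}$ fill an open set.

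Injectivity of $J_z$ on $P_{C'}$ depends only on the phases of $z$, and by Lemma 3.1 it holds for a dense set of phases. It therefore holds at some point of $P_{\Omega'}$, and hence at the generic point $z'$.

By (G2), $\psi'_j|_{C'}$ is algebraic over $F_j(\psi_j|_C)$. Since $j$ is good, $\psi_j|_C$ must be generic over $F_j$. Lemma 3.2 now shows that $\psi_j'$ has no zeros. Thus $\Omega'=\Omega$, $C'=C$, and frame $j$ is resolved.

By Lemma 3.4, after passing to the twin if necessary, $\omega'=p\omega$, where $p$ extends to $\mathbb Z^2$ and satisfies (2.1) with $\xi\in\mathbb T^2$. Lift any translate of $B$ to $\mathbb Z^2$. On it, the pair $(\omega,pu')$ has the same exit waves as $(\omega',u')$ up to phases.

**Step 3: all frames.** Now keep the probe equal to $\omega$, and regard the intensities as polynomials in $u|_Q$. By Lemma 3.1, each frame raises the rank of their Jacobian by at least $2D^2$. The final rank is at most $2L^2D^2+2b$, and $2b<L^2$. So some frame $j_0$ raises it by exactly $2D^2$.

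Let $v$ list the pixels in $Q_0$ and in the cells processed before $j_0$. Let $\Phi_1(v)$ be the earlier intensities, and $\Phi_2$ those of frame $j_0$. By the rank equality, the local fibers of $(\Phi_1,\Phi_2)$ and of $\Phi_1$ have the same dimension. By Lemma 3.1, the first projects immersively to the second. So every nearby $v'$ with $\Phi_1(v')=\Phi_1(v)$ extends to a nearby exit wave $\tilde\psi$ with $|\mathcal F\tilde\psi|=\mathbf a_{j_0}$.

If $v'$ is algebraic over $F(v)$, Lemma 3.2 gives $\tilde\psi\in\mathbb T\psi_{j_0}$, the flip being excluded by closeness. Such $v'$ are dense in the fiber by (G3). Hence the products $\psi_{j_0}(t)\overline{\psi_{j_0}(t')}$ with $t,t'\notin C$ are locally constant on it. By (G1), they are algebraic over $F(\Phi_1(v))$ at every point of the whole fiber.

Given any frame $j$, translate $B$ so that $j_0$ becomes $j$, and apply this to $(\omega,pu')$. The data $\Phi_1$ do not involve cell $j$, so Corollary 3.3 resolves frame $j$. Lemma 3.4 and Proposition 1 finish the proof. ∎

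## Appendix E. Proof of Theorem 2

Put $\rho(\mathcal I)=\dim(\mathfrak h_{\mathcal I}+\mathfrak c)$. For a $K_0\times K_0$ block $\mathcal I$, counting parameters and using (4.1) gives

$$\rho(\mathcal I)<\big((K_0-1)D+M\big)^2+M^2+K_0^2\le\tfrac12\bar m|\mathcal I|.$$

Take a minimal nonempty $\mathcal O\subseteq\mathcal I$ with $\rho(\mathcal O)<\tfrac12\bar m|\mathcal O|$. For nonempty $\mathcal K\subseteq\mathcal O$, minimality yields

$$g(\mathcal K)=\rho(\mathcal O)-\rho(\mathcal O\setminus\mathcal K)<\tfrac12\bar m|\mathcal K|.$$

So Lemma 3.5 applies to $\mathfrak h_{\mathcal O}$, and likewise to every translate of $\mathcal O$.

Fix $j$. Take the three translates whose least elements are $j+e_1$, $j+e_2$ and $j+e_1+e_2$. Their frames have the form $j+\nu$, where either $1\le\nu_2\le K_0$, or $\nu_2=0$ and $1\le\nu_1\le K_0$. As $K\ge K_0+q$, none of them meets cell $j$.

Suppose that a perturbation $(\alpha\omega,\beta u)$ preserves their intensities to first order. By Lemma 3.5, $h_i(t)=\alpha(t)+\beta(Di+t)$ is an imaginary constant $\mu_i$ on each of these frames. Hence $\alpha(t+De_1)-\alpha(t)=\mu_{j+e_2}-\mu_{j+e_1+e_2}$, and

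$$h_j(t+De_1)=\mu_{j+e_1}+\mu_{j+e_2}-\mu_{j+e_1+e_2}.$$

By symmetry, $h_j(t+De_2)$ has the same value. So $h_j$ is one imaginary constant on $\Omega\setminus C$, and the products $\psi_j(t)\overline{\psi_j(t')}$ with $t,t'\notin C$ are unchanged to first order.

By (G1) and Corollary 3.3, frame $j$ is resolved in every solution. Apply Lemma 3.4 and Proposition 1. ∎

## Appendix F. Proof of Lemma 4.1

Write $\hat\omega=\mathcal F\omega$ and $\mathbf 1=(1,1)$. Let $L_\xi(\omega)$ be the space of all $\mathcal F(p\omega)$, where $p$ satisfies (2.1) on $\Omega$ and may have zeros.

Apply Lemma 3.5 to a single frame, with $\psi=\omega$ and with $\mathfrak h$ the $D$-periodic arrays. Condition (3.1) is then $D^2<\bar m/2$. We obtain $\dim\Re U_\omega=2D^2-1$ on $\mathcal T^0$. Moreover, almost everywhere, $\tau$ is a submersion from $\mathcal B$ to the real vectors of sum zero.

Suppose the lemma fails for some $\xi$. By (G3), on an open set of probes there is an analytic choice of a nonconstant $p=p(\omega)$ such that $\omega'=p\omega$ satisfies

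$$r:=\hat\omega'/\hat\omega=e^{i\theta},\qquad\theta\text{ real}.$$

The array $r$ is not constant in the frequency.

**Step 1: up to a scalar, $r$ depends only on the stress.** Differentiating $|\hat\omega'|=|\hat\omega|$ along $\mathfrak h\omega$ gives $\Re U_\omega\subseteq\Re U_{\omega'}$. The second space has dimension at most $2D^2-1$, so they are equal. Every stress $\tau$ at $\omega$ therefore annihilates $U_{\omega'}$.

Since $dp/p$ is periodic,

$$i\,\tau\cdot d\theta=\tau\cdot\left(\frac{\mathcal F(p\,d\omega)}{\hat\omega'}-\frac{\mathcal F(d\omega)}{\hat\omega}\right).$$

The right side is complex-linear in $d\omega$, and the left side is purely imaginary. So both vanish. Exterior differentiation gives $\sum_k d\tau_k\wedge d\theta_k=0$ on $\mathcal B$.

Where $\tau$ is a submersion, it follows that along a fiber of $\tau$ the vector $d\theta$ is orthogonal to all vectors of sum zero. Hence, along such a fiber, $r$ changes only by a scalar.

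**Step 2: continuation.** Let $\mathcal N$ be the set of pairs $(\omega,\tau)$ with $\omega,\hat\omega$ nowhere zero, $\tau$ complex and $\tau\cdot U_\omega=0$. It is a holomorphic vector bundle over a connected base. Let $\mathcal N^0$ be the part where $\tau$ is a submersion to the complex vectors of sum zero. It is the complement of a proper analytic subset, so it is connected.

Consider the following property of a point of $\mathcal N^0$.

> **(P)** There is an array $r\ne0$, with $r(0)=0$ if $\xi=\mathbf 1$, such that $r\hat\omega\in L_\xi(\omega)$ for all nearby $\omega$ in the same fiber of $\tau$.

Step 1 gives (P) on an open subset of the points with real $\tau$. When $\xi=\mathbf 1$, use $r-r(0)$.

Choose holomorphic coordinates consisting of $\tau$ and coordinates along the fibers. The condition $r\hat\omega\in L_\xi(\omega)$ is linear in $r$, with holomorphic coefficients. Property (P) says that this system, with all its derivatives along the fiber and the normalization, has a nonzero solution. It is therefore given by the vanishing of holomorphic minors. By the identity theorem, (P) holds on all of $\mathcal N^0$.

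**Step 3: a special probe.** Let $\zeta=e^{2\pi i/M}$ and $\delta=\zeta^D\ne1$. Take a transcendental number $\kappa$, and put

$$\varphi(t)=1+\kappa\zeta^t,\qquad\omega_0(t)=\varphi(t_1)\varphi(t_2).$$

Then $\omega_0$ has no zeros, and $\hat\omega_0$ has support $E_0=\{0,1\}^2$. Let $Z$ be the set of all other frequencies. We claim:

> **(★)** An element of $L_{\mathbf 1}(\omega_0)$ with at most two nonzero entries on $Z$ is a multiple of $\hat\omega_0$. For $\xi\ne\mathbf 1$, an element of $L_\xi(\omega_0)$ with at most one nonzero entry on $Z$ is zero.

Each line of such an element in direction $a$ lists the Fourier coefficients $y_k$ of a function satisfying

$$y(t+D)\varphi(t)=\xi_a\,y(t)\varphi(t+D),\qquad 0\le t<M-D.$$

Our assumptions give $M-D\ge2$. Taking $t=0,1$ yields $\sum_ky_kv_k=0$, where

$$v_k=\big(f_k(1),f_k(\zeta)\big),\qquad f_k(s)=s^k\big[(\delta^k-\xi_a)+\kappa s(\delta^k-\xi_a\delta)\big].$$

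Since $\kappa$ is transcendental, we have three facts.

- No $v_k$ is zero. So no line has exactly one nonzero entry.
- If $\xi_a=1$, then $v_0=-\kappa v_1$ is parallel to $(1,\zeta)$. For $k\ne0,1$,
$$f_k(\zeta)-\zeta f_k(1)=(\zeta^k-\zeta)(\delta^k-1)+\kappa\zeta(\zeta^k-1)(\delta^k-\delta)\ne0.$$
So a line supported on $\{0,1,k\}$ is a multiple of $\hat\varphi$.
- If $\xi_a\ne1$, the coefficient of $\kappa$ in $\det(v_0,v_1)$ is $\delta(1-\xi_a)^2(\zeta^2-1)\ne0$. So a line supported on $\{0,1\}$ is zero.

For $\xi=\mathbf 1$, suppose there is a nonzero entry at $k\in Z$, say with $k_1\notin\{0,1\}$. By the second fact, another nonzero entry in $Z$ lies on the same horizontal line. Then $k$ is alone on its vertical line, contrary to the first fact. So the support lies in $E_0$, and the second fact gives the claim.

For $\xi\ne\mathbf 1$, a single entry in $Z$ would be alone on one of its lines. The first and third facts then give the claim.

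**Step 4: contradiction.** Let $W\subseteq\mathbb C^Z$ be the annihilator of $L_{\mathbf 1}(\omega_0)|_Z$. By (★), it has codimension $D^2-1$, and the coordinates are nonzero, pairwise nonproportional linear forms on it. Their reciprocals have distinct poles, so they are linearly independent. Hence the vectors $1/v$, for $v$ in any open subset of $W$ avoiding the coordinate hyperplanes, span $\mathbb C^Z$.

Let $\tau$ equal $1$ on $Z$, $-|Z|$ at frequency $0$, and $0$ elsewhere. Put $\hat\omega=\hat\omega_0+\varepsilon\eta$, where $\eta$ has support $Z$. The equations $\tau\cdot U_\omega=0$ become

$$\sum_{k\in Z}\frac{\mathcal F(h\omega)(k)}{\eta(k)}=\varepsilon|Z|\,\frac{\mathcal F(h\omega)(0)}{\hat\omega_0(0)},\qquad h\in\mathfrak h.$$

They are trivial for constant $h$. At $\varepsilon=0$ they are $D^2-1$ independent equations stating that $1/\eta\in W$.

The implicit function theorem gives holomorphic solutions $\eta(\varepsilon,v)$ with $\eta(0,v)=1/v$, for $v$ in a small ball of $W$. For small $\varepsilon\ne0$ the equations still have independent differentials in $\omega$. So these solutions form a connected family in one fiber of $\mathcal N^0$.

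By (P) and the identity theorem, one unit vector $r_\varepsilon$ satisfies $r_\varepsilon\hat\omega=\mathcal F(p\omega)$ for all $v$, where $p=p(\varepsilon,v)$ obeys (2.1). This equation shows that $p$ is bounded. Hence $\mathcal F(p\omega_0)=O(\varepsilon)$ on $Z$, and also at frequency $0$ if $\xi=\mathbf 1$. By (★), $p=O(\varepsilon)$. Consequently

$$r_\varepsilon|_{E_0}=O(\varepsilon),\qquad (r_\varepsilon\eta)|_Z=\mathcal F(\varepsilon^{-1}p\,\omega_0)|_Z+O(\varepsilon).$$

A limit point $r$ of $r_\varepsilon$ is thus a unit vector supported on $Z$, with $r/v\in L_\xi(\omega_0)|_Z$ for all $v$. Since the vectors $1/v$ span $\mathbb C^Z$, the space $L_\xi(\omega_0)|_Z$ contains a vector with exactly one nonzero entry. This contradicts (★). ∎

## Appendix G. Proof of Theorem 3

By Theorem 1 or 2, a solution or its twin has the form $(p\omega,\lambda u/p)$. Lemma 4.1 makes $p$ constant, and the probe pattern forces $|p|=1$. This proves the first statement.

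For (4.2), let $(\alpha\omega,\beta u)\in\ker d\Phi$. Every frame lies in a translate of the set $\mathcal O$ of Appendix E. So $\alpha(t)+\beta(Dj+t)$ is an imaginary constant $\mu_j$ on each frame.

Then $\alpha(t+De_a)-\alpha(t)=\mu_j-\mu_{j+e_a}$ for every $j$. Summing around the torus shows that these differences vanish. Thus $\alpha$ is periodic and $\mu_j$ is independent of $j$.

Lemma 3.5, applied to the probe pattern as in Appendix F, now makes $\alpha$ an imaginary constant. Hence $\beta$ is one too.

So $\ker d\Phi$ is exactly the tangent space of the orbit $\{(\lambda_1\omega,\lambda_2u)\}$, which gives (4.2) near this orbit. On the rest of a closed bounded set, $\|\Phi(\omega',u')-\Phi(\omega,u)\|$ has a positive lower bound, by the first statement and compactness. ∎
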